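# How Many Models Offset a Byzantine Majority? Tight List Sizes for High-Accuracy Strongly Convex Federated Learning with Client-Side Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

List-decodable federated learning survives a Byzantine majority by returning several models, from which each client deploys the one it prefers. If a fraction $\gamma$ of the clients is honest and their data are homogeneous, $\lfloor 1/\gamma\rfloor$ models are enough. We ask how many are needed when the $k$ honest clients have arbitrary $\alpha$-strongly convex, $\beta$-smooth losses, with $\kappa=\beta/\alpha$. We require that their average deployed loss exceed, in expectation, the loss of their best common model by at most $\varepsilon$ times their heterogeneity. For $\gamma\le 1/2$, $k\ge(\kappa/\gamma)^7$ and $0\le\varepsilon\le(\gamma/\kappa)^2$, we prove that the optimal list size is
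$$\Theta\Big(\frac{\kappa\Lambda}{\gamma}+\frac{\sqrt{\kappa\Lambda}}{\gamma^{3/2}}\Big),\qquad \Lambda=\log\min\{k,1/\varepsilon\}.$$
The lower bound applies to every protocol and uses only high-dimensional quadratic losses. The matching protocol uses exact gradients and losses, and takes exponential time and communication.

## 1 Introduction

Two obstacles limit Byzantine-robust federated learning with a single global model. First, the server cannot identify the right model once half of the clients are malicious. Second, even a malicious minority causes an irreducible error when the honest clients hold different data (Karimireddy et al., 2022; Allouah et al., 2023).

Liu et al. (2024) address the first obstacle with LiD-FL. Their server keeps $q\ge\lfloor1/\gamma\rfloor$ models, where $\gamma$ is the honest fraction, and each client finally chooses among them using its own data. They prove convergence for strongly convex, smooth losses and homogeneous data, with a limiting error that vanishes when gradients and validation are exact. They leave heterogeneous data open.

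The final choice by the clients also bears on the second obstacle. Byzantine clients bias the models in the list, but heterogeneous honest clients gain from being able to choose different models. This paper determines how long the list must be for the gain to pay for the bias. The benchmark is the model that the honest clients would train together if the attackers were absent.

**Main contributions.** Let each of the $k$ honest losses be $\alpha$-strongly convex and $\beta$-smooth, let $\kappa=\beta/\alpha$, and put
$$Q(x)=\frac{\kappa x}{\gamma}+\sqrt{\frac{\kappa x}{\gamma^3}}.$$
The *error floor* $\varepsilon$ is the expected excess of the deployed loss over the benchmark, divided by the heterogeneity (Definition 2.1).

1) We prove a lower bound for all protocols. If $\gamma\le1/2$, $k\ge(\kappa/\gamma)^7$ and $\varepsilon\le(\gamma/\kappa)^2$, the list must have size $\Omega(Q(\Lambda))$, where $\Lambda=\log\min\{k,1/\varepsilon\}$. At this accuracy, no voting or aggregation rule extends the $O(1/\gamma)$ list size to heterogeneous data. The exponent of $1/\gamma$ rises to $3/2$, even for $\kappa=1$.

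2) We give a protocol that matches this bound up to an absolute constant. It uses exact evaluations and exponential time and communication. Taking $\varepsilon=0$, a list of $O(Q(\log k))$ models removes the expected error floor, however heterogeneous the clients are.

3) We show that the restrictions to high accuracy and to expectation both matter. For fixed $\kappa$ and fixed $\varepsilon>0$, $O(1/\gamma)$ models suffice. If the guarantee must hold with probability above $q/(q+1)$, then for fixed $\gamma$ the floor is $\Omega(\kappa/q)$ as long as $q$ is at most the number of Byzantine clients (Proposition A.1).

**Related work.** List-decodable learning originates with Balcan et al. (2008) and Charikar et al. (2017). This line of work asks that one element of the list be accurate for the whole honest population. Under that criterion high accuracy is expensive. Chen et al. (2025) show that estimating the mean of an identity-covariance Gaussian to a small error $r$ takes a list of size $\exp(\Theta(\log^2(1/\gamma)/r^2))$. We analyze the deployment step of LiD-FL, in which different clients may use different elements.

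Selecting a model by local loss is standard in clustered federated learning (Mansour et al., 2020; Ghosh et al., 2020). Personalization has been used against attackers through regularized or interpolated local objectives (T. Li et al., 2021; Allouah et al., 2024), cluster structure (Werner et al., 2023) and shared representations (Toso et al., 2026). These methods train parameters for each client or assume structure among the honest losses. We assume no such structure and count the deployed models.

The closest guarantee we know is the transferable core of a clustering (B. Li et al., 2021), which compares the total cost of every large coalition with that of its best single center. For sums of metric distances and $\gamma q>1$, Kellerhals and Peters (2024) obtain the factor $2\gamma q/(\gamma q-1)$ deterministically. This factor always exceeds $2$. In their language, our results concern the factors $1+\varepsilon$ and exactly $1$, in expectation, for strongly convex and smooth costs.

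Our proofs borrow several tools. Applying the minimax theorem and then sampling from the adversary's distribution is the method behind stable lotteries (Cheng et al., 2020). Greedy clustering and rounding with backup facilities come from facility location (Shmoys et al., 1997; Chudak and Shmoys, 2003). Rescaling a rare sample to keep it unbiased is familiar from gradient sparsification (Wangni et al., 2018). The hard instance uses the polynomial construction of limited independence (Joffe, 1974).

**Outline.** Section 2 defines the problem and Section 3 describes the protocol. Section 4 proves the upper and lower bounds, and Section 5 concludes. The appendix checks three standard inequalities and treats high-probability guarantees.

## 2 Preliminaries

Logarithms are in base two, norms are Euclidean, $x_+=\max\{x,0\}$, and $1/0=\infty$.

### 2.1 Problem Setup

A server without data communicates with $m$ clients. An unknown set $\mathcal H$ of $k=\gamma m$ clients is honest. The other clients are Byzantine and may collude and send any messages.

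Each $i\in\mathcal H$ has an $\alpha$-strongly convex, $\beta$-smooth loss $f_i:\mathbb R^d\to\mathbb R$, whose values and gradients it can compute exactly. The global loss is $f=\frac1k\sum_{i\in\mathcal H}f_i$, with minimizer $w^*$. Following X. Li et al. (2020), we measure heterogeneity by
$$\Gamma=f(w^*)-\frac1k\sum_{i\in\mathcal H}\min f_i .$$
No bound on $\Gamma$ is assumed. Each client can subtract its own minimum, so we normalize $\min f_i=0$. Then $\Gamma=f(w^*)$.

### 2.2 Lists with Client-Side Selection

A protocol knows $m,k,\alpha,\beta$. It may be randomized and may exchange arbitrary messages, including votes or entire loss functions. Given a round parameter $T$, it outputs a nonempty list $L_T$ of at most $q$ models. Each honest client deploys its best model, so the *deployed loss* of a list $L$ is
$$F(L)=\frac1k\sum_{i\in\mathcal H}\min_{w\in L}f_i(w).$$

**Definition 2.1.** A protocol has *error floor* $\varepsilon$ if, for every dimension, honest set, choice of honest losses and Byzantine strategy,
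$$\limsup_{T\to\infty}\mathbf E[F(L_T)]\le f(w^*)+\varepsilon\Gamma .$$
We write $q^*(\varepsilon)$ for the smallest list size of such a protocol.

With $m$ models, every client could be given its own minimizer. The question is how few distinct models are enough. Since $F(L)\le\min_{w\in L}f(w)$, our lower bound also applies to the best single model in the list. Our upper bound concerns $F$ only.

## 3 List Decoding with Midpoints and Extrapolations

The protocol builds a finite set of candidate models, collects the clients' losses on it, and draws a list from a lottery. Its parameters are $q$, $\varepsilon\in[0,1]$, $\theta>0$ and an integer $K\ge1$. Put $s_j=1+2^j\theta$ for $0\le j<K$.

**Algorithm 1.**

**Step 1. Coalition Training.** For every $k$-subset $S$ of the clients, the server runs $T$ steps of gradient descent from $w_0$ with step size $1/\beta$, using the average gradient reported by $S$. Call the result $w_S$, and let $W$ be the set of these models.

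**Step 2. Candidate Generation.** The server forms the set $Z$ consisting of $W$, all midpoints $(w+w')/2$, and all extrapolations $w'+s_j(w-w')$, for $w,w'\in W$ and $0\le j<K$.

**Step 3. Local Validation.** Every client $i$ reports $f_i(z)$ for all $z\in Z$. For a Byzantine client, $f_i(z)$ simply denotes the reported number. Missing replies, here and in Step 1, count as zero.

**Step 4. Consistency Check.** The server discards client $i$ unless its reports are nonnegative and satisfy, for all $w,w'\in W$ and $s\in\{s_0,\dots,s_{K-1}\}$,
$$f_i\big(\tfrac{w+w'}2\big)\le\tfrac12f_i(w)+\tfrac12f_i(w')-\tfrac\alpha8\|w-w'\|^2,\tag{1}$$
$$\tfrac1s f_i\big(w'+s(w-w')\big)+\big(1-\tfrac1s\big)f_i(w')\le f_i(w)+\tfrac\beta2(s-1)\|w-w'\|^2,\tag{2}$$
$$f_i(w')\le(1+\varepsilon)f_i(w)+\tfrac\beta\varepsilon\|w-w'\|^2\qquad(\text{checked only if }\varepsilon>0).\tag{3}$$
Let $\mathcal S$ be the family of $k$-subsets of the remaining clients. Honest clients always pass (Appendix A.1), so $\mathcal H\in\mathcal S$.

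**Step 5. List Sampling.** By linear programming, the server finds a distribution over nonempty lists $L\subseteq Z$ with $|L|\le q$ such that
$$\mathbf E\sum_{i\in S}\min_{z\in L}f_i(z)\le(1+\varepsilon)\sum_{i\in S}f_i(w_S)\qquad\text{for all }S\in\mathcal S.\tag{4}$$
It outputs one sample. Section 4.1 shows that this distribution exists when $q$ is large enough.

**Remark I. Role of the candidates.** A client that belongs to few coalitions rarely finds the model of one of them in a short list. An extrapolation compensates by moving further in the right direction, at a cost controlled by smoothness. Midpoints pay this cost, because strong convexity makes them profitable for clients that belong to two coalitions.

**Remark II. Adaptive attacks.** Randomness is used only after the last message has arrived. Hence (4) holds conditionally on every transcript, including transcripts produced by omniscient attackers.

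## 4 Analysis

The main result is the following.

**Theorem 4.1.** *Suppose $\gamma\le1/2$, $k\ge(\kappa/\gamma)^7$ and $0\le\varepsilon\le(\gamma/\kappa)^2$. Let $\Lambda=\log\min\{k,1/\varepsilon\}$. Then $q^*(\varepsilon)=\Theta(Q(\Lambda))$, with absolute constants.*

It follows from two bounds that hold under weaker conditions.

**Theorem 4.2.** *Let $\gamma\in(0,1]$, $\varepsilon\in[0,1]$ and $K=1+\lceil\log\min\{k,128\kappa/(\gamma\varepsilon)\}\rceil$. For a suitable $\theta$, Algorithm 1 with at most $264\,Q(K)$ models guarantees*
$$\mathbf E[F(L)]-f(w^*)\le 2e^{-T/\kappa}\big(f(w_0)-f(w^*)\big)+\varepsilon\Gamma .$$
*For $\varepsilon>0$, another choice of parameters gives the same guarantee with $O\big(\frac{\kappa}{\gamma\varepsilon}\log\frac{2\kappa}{\varepsilon}\big)$ models.*

**Theorem 4.3.** *Let $\gamma\le1/2$, and let $K\ge1$ be an integer with $m\ge2^{6K}(\kappa/\gamma)^6$. Every protocol with error floor $\varepsilon\le\gamma2^{-K-11}$ has list size $q>2^{-15}Q(K)$.*

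### 4.1 The Upper Bound

Consider the finite game in which the server picks $L$ and an opponent picks $S\in\mathcal S$. By the minimax theorem, (4) is feasible if for every distribution $\pi$ on $\mathcal S$ there is a list with $|L|\le q$ and
$$\sum_ip_i\min_{z\in L}f_i(z)\le(1+\varepsilon)B,\tag{5}$$
where
$$p_i=\sum_{S\ni i}\pi(S),\qquad B=\sum_S\pi(S)\sum_{i\in S}f_i(w_S).$$

Fix $\pi$, and ignore coalitions with $\pi(S)=0$ and clients with $p_i=0$. For $i\in S$ define
$$u_i(S)=\frac{\pi(S)}{p_i},\qquad a_S=\frac1k\sum_{l\in S}\frac1{p_l},\qquad t_{iS}=\frac1{p_ia_S},\qquad \mu(S)=\pi(S)a_S .$$
Thus $u_i$ is a probability distribution on the coalitions containing $i$, and $t_{iS}$ measures how rare $i$ is relative to the other members of $S$. Directly from the definitions,
$$u_i(S)=t_{iS}\,\mu(S),\qquad\sum_{i\in S}t_{iS}=k,\qquad\sum_S\mu(S)\le\frac mk=\frac1\gamma.\tag{6}$$

The following linear program measures what the clients can gain from a budget of $Y\ge0$ fractional models. Client $i$ withdraws weight $h_i(S)$ from $w_S$ and places weight $x_i(z)$ on the candidate $z\in Z$:
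$$\begin{aligned}\text{maximize}\quad&\sum_ip_i\Big(\sum_{S\ni i}h_i(S)f_i(w_S)-\sum_zx_i(z)f_i(z)\Big)\\ \text{subject to}\quad&0\le x_i(z)\le y(z),\qquad 0\le h_i(S)\le u_i(S),\\&\sum_zx_i(z)=\sum_{S\ni i}h_i(S),\qquad\sum_zy(z)\le Y.\end{aligned}$$
Let $\Delta\ge0$ be its optimal value. For real numbers $v=(v_i)$, put
$$g_S=\frac1k\sum_{i\in S}\big(f_i(w_S)-v_i\big)_+,\qquad G=k\sum_S\pi(S)g_S .$$
Call $(v,\lambda)$ *dual feasible* if
$$\sum_ip_i\big(v_i-f_i(z)\big)_+\le\lambda\qquad\text{for all }z\in Z.\tag{7}$$

**Lemma 4.4.** *Some dual feasible pair satisfies $\Delta=G+\lambda Y$.*

*Proof.* The program is feasible and bounded. Give the equality constraint of client $i$ the multiplier $p_iv_i$, and give the budget constraint the multiplier $\lambda\ge0$. The Lagrangian is
$$\lambda Y+\sum_i\sum_{S\ni i}p_ih_i(S)\big(f_i(w_S)-v_i\big)+\sum_z\Big(\sum_ip_ix_i(z)\big(v_i-f_i(z)\big)-\lambda y(z)\Big).$$
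Its supremum under the remaining constraints is $\lambda Y+G$ if (7) holds, and $+\infty$ otherwise. Strong duality gives the claim. ∎

The next lemma shows that if little can be gained, then the coalition models lie close to a few *anchors*.

**Lemma 4.5.** *For every dual feasible $(v,\lambda)$, there are a set $A\subseteq W$ with $|A|\le4/\gamma$ and points $z_S\in A$ such that $D_S=\|w_S-z_S\|$ and $V=k\sum_S\pi(S)D_S^2$ satisfy*
$$\alpha V\le32G+256\lambda/\gamma^2 .$$

*Proof.* Let $S^\circ=\{i\in S: f_i(w_S)-v_i\le4g_S,\ t_{iS}\le4\}$. By Markov's inequality, each condition excludes at most $k/4$ clients, so $|S^\circ|\ge k/2$.

Scan the coalitions in nondecreasing order of $g_S$. Select $S$ if $|S^\circ\cap R^\circ|<\gamma k/8$ for every previously selected $R$. Suppose $n=\lfloor4/\gamma\rfloor+1$ coalitions were selected. Then the union of their sets $S^\circ$ would have size at least
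$$\frac{nk}2-\binom n2\frac{\gamma k}8\ge\frac{nk}4>m,$$
which is impossible. So the set $A$ of models of selected coalitions has size at most $4/\gamma$.

If $S$ is selected, put $z_S=w_S$. Otherwise there is a selected $R$ with $g_R\le g_S$ and $|S^\circ\cap R^\circ|\ge\gamma k/8$, and we put $z_S=w_R$. Let $z=(w_S+w_R)/2\in Z$. Every $i\in S^\circ\cap R^\circ$ has $p_i\ge1/(4a_S)$ and, by (1),
$$v_i-f_i(z)\ge\alpha D_S^2/8-4g_S .$$
Hence (7) gives
$$\lambda\ge\frac{\gamma k}{32a_S}\Big(\frac{\alpha D_S^2}8-4g_S\Big),\qquad\text{that is,}\qquad \alpha D_S^2\le32g_S+\frac{256\lambda a_S}{\gamma k}.$$
Multiply by $k\pi(S)$, sum over $S$, and use (6). ∎

We now round the fractional solution. The rounded list keeps half of the gain and loses a multiple of $V$.

**Lemma 4.6.** *Suppose $2^{K-1}\ge\min\{k,1/(\varepsilon\theta)\}$, and let $A$, $z_S$, $V$ be as in Lemma 4.5. There is a list $L\subseteq Z$ of size at most $|A|+\lceil Y\rceil+\lceil2K/(\gamma\theta)\rceil$ with*
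$$\sum_ip_i\min_{z\in L}f_i(z)\le(1+\varepsilon)B-\frac\Delta2+2\beta\theta V .$$

*Proof.* Let $(x,h,y)$ be optimal. Write $b_S=\mu(S)/\theta$ and $z_{S,j}=z_S+s_j(w_S-z_S)$. Form a random list $L$ from $A$ and the following independent draws.

- Make $n_1=\lceil Y\rceil$ draws, each producing $z$ with probability $y(z)/n_1$.
- Make $n_2=\lceil2K/(\gamma\theta)\rceil$ draws, each choosing the pair $(S,j)$ with probability $2b_S/n_2$ and producing $z_{S,j}$.

In each draw the probabilities sum to at most one, by the budget constraint and (6). With the remaining probability, the draw produces nothing.

**A target distribution.** Fix a client $i$ and let $r_S=u_i(S)-h_i(S)/2$ for $S\ni i$. Define a measure $P_i$ on $Z$ by adding up the following masses.

- Put $x_i(z)/2$ on each $z$.
- If $t_{iS}\le2^{K-1}$, let $j(S)$ be the least $j\ge0$ with $2^j\ge t_{iS}$. Put $r_S/s_{j(S)}$ on $z_{S,j(S)}$ and the rest of $r_S$ on $z_S$.
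- If $t_{iS}>2^{K-1}$, put all of $r_S$ on $z_S$.

By the equality constraint, $P_i$ has total mass one.

**The list dominates the target.** We claim that
$$\Pr[L\cap U\ne\emptyset]\ge P_i(U)\qquad\text{for every }U\subseteq Z.\tag{8}$$
This is clear if $U$ meets $A$. Otherwise, let $\zeta=\frac12\sum_{z\in U}x_i(z)\le\frac12$. Let $\mathcal U$ consist of the coalitions $S\ni i$ for which $j(S)$ is defined and $z_{S,j(S)}\in U$, and let $b=\sum_{S\in\mathcal U}b_S$. Since $y\ge x_i$,
$$\Pr[L\cap U=\emptyset]\le e^{-2\zeta}e^{-2b}\le\frac{1-\zeta}{1+2b}.$$
The last step uses $e^{-2\zeta}\le1/(1+2\zeta)\le1-\zeta$ for $\zeta\le1/2$.

By (6), $s_{j(S)}\ge1+\theta t_{iS}=1+u_i(S)/b_S\ge1+r_S/b_S$. The function $(r,b)\mapsto rb/(r+b)$ is monotone. It is also concave and homogeneous, hence superadditive. Since $\sum_Sr_S\le1-\zeta$ and $1-\zeta\ge1/2$,
$$P_i(U)\le\zeta+\sum_{S\in\mathcal U}\frac{r_Sb_S}{r_S+b_S}\le\zeta+\frac{(1-\zeta)b}{1-\zeta+b}\le\zeta+\frac{(1-\zeta)\,2b}{1+2b}=1-\frac{1-\zeta}{1+2b}.$$
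This proves (8). Applying (8) to the sublevel sets of $f_i$ gives
$$\mathbf E\min_{z\in L}f_i(z)\le\mathbf E_{z\sim P_i}f_i(z).$$

**The cost of the target.** We claim that the mass $r_S$ is placed at an average loss of at most
$$(1+\varepsilon)f_i(w_S)+\beta\theta(1+t_{iS})D_S^2 .$$
If $t_{iS}\le2^{K-1}$, this follows from (2), the bound $2^{j(S)}\le2(1+t_{iS})$, and $f_i\ge0$. Otherwise $2^{K-1}<t_{iS}\le k$. The hypothesis then forces $\varepsilon>0$ and $1/\varepsilon<\theta t_{iS}$, so the claim follows from (3).

Using $r_S\le u_i(S)$ on the nonnegative error terms, we obtain
$$\mathbf E_{P_i}f_i\le\frac12\sum_zx_i(z)f_i(z)+\sum_{S\ni i}r_Sf_i(w_S)+\sum_{S\ni i}u_i(S)\big(\varepsilon f_i(w_S)+\beta\theta(1+t_{iS})D_S^2\big).$$
Multiply by $p_i$ and sum over $i$. The first two terms give $B-\Delta/2$. By (6), the third gives $\varepsilon B+2\beta\theta V$. Some outcome of $L$ is at least as good as this expectation. ∎

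*Proof of Theorem 4.2.* Choose
$$\theta=\frac1{128}\min\Big\{\frac1\kappa,\sqrt{\frac{\gamma K}\kappa}\Big\},\qquad Y=\frac{1024\kappa\theta}{\gamma^2}.$$
Since $1/\theta\le128\kappa/\gamma$, the hypothesis of Lemma 4.6 holds. Apply Lemma 4.5 to the pair from Lemma 4.4. Then
$$2\beta\theta V\le64\kappa\theta G+\frac{512\kappa\theta\lambda}{\gamma^2}\le\frac{G+\lambda Y}2=\frac\Delta2 .$$
So Lemma 4.6 yields (5), with a list of size at most
$$\frac4\gamma+2+8\sqrt{\frac{\kappa K}{\gamma^3}}+256\,Q(K)\le264\,Q(K).$$
Thus Step 5 is feasible. Taking $S=\mathcal H$ in (4) gives $\mathbf E[F(L)]\le(1+\varepsilon)f(w_{\mathcal H})$. The model $w_{\mathcal H}$ comes from exact gradient descent on $f$, so
$$f(w_{\mathcal H})-f(w^*)\le e^{-T/\kappa}\big(f(w_0)-f(w^*)\big).$$
Since $f(w^*)=\Gamma$, the first statement follows.

For the second statement, run the algorithm with $\varepsilon/2$ in place of $\varepsilon$, with $\theta=\varepsilon/(128\kappa)$ and $K=1+\lceil\log(256\kappa/\varepsilon^2)\rceil$. Take $Y=0$. The pair $(v,\lambda)=(0,0)$ is dual feasible and has $G=B$. Lemma 4.5 gives $2\beta\theta V\le64\kappa\theta B=\varepsilon B/2$. Lemma 4.6 then yields (5) with at most $4/\gamma+1+256\kappa K/(\gamma\varepsilon)$ models. ∎

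### 4.2 The Lower Bound

The hard instance has two kinds of clients. *Probes* are rare, and they come at $K$ levels of rarity that no single model can serve together. With $q$ models, they add order $\beta K/(\gamma q)$ to the excess loss. *Background* clients could offset this by choosing well, but we arrange that they gain only order $\alpha\min\{1,\gamma^2q\}$. Equating the two amounts gives the two terms of $Q(K)$.

We first bound what one model can gain. Let $\mathbf E_p$ denote expectation over a vector $\xi\in\{-1,0,1\}^d$ with 4-wise independent coordinates and $\Pr[\xi_j=1]=\Pr[\xi_j=-1]=p$.

**Lemma 4.7.** *For every $z\in\mathbb R^d$:*

*(a) $\sum_{p\in\mathcal P}\mathbf E_p\big(2\langle\xi,z\rangle-p\|z\|^2\big)_+\le32$ for every finite $\mathcal P\subseteq\{\frac12,\frac14,\frac18,\dots\}$.*

*(b) $\mathbf E_p\big(2\langle\xi,z\rangle-\|z\|^2-1\big)_+\le6p^2$.*

*Proof.* We may assume $z\neq0$.

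(a) Put $X=\langle\xi,z\rangle$, $\tau=p\|z\|^2$ and $\omega_j=z_j^2/\|z\|^2$. As $p$ varies, the values of $\tau$ are distinct terms of a geometric progression of ratio two.

Since $X$ has mean zero, $\mathbf E(2X-\tau)_+\le\mathbf E|X|\le\sqrt{2\tau}$. So the terms with $\tau<4$ sum to at most $\sqrt8/(1-2^{-1/2})<10$.

For $\tau\ge4$, write $X=X'+X''$, where $X'$ uses the coordinates with $|z_j|>\tau$. The inequality $(2x-1)_+\le2x^4$ holds for all real $x$, so
$$(2X-\tau)_+\le2X'_++2(X'')^4/\tau^3 .$$
We have $\mathbf EX'_+\le p\sum_{|z_j|>\tau}|z_j|$. By 4-wise independence, $\mathbf E(X'')^4\le2p\sum_{|z_j|\le\tau}z_j^4+12\tau^2$. Therefore
$$\mathbf E(2X-\tau)_+\le2\sum_{|z_j|>\tau}\omega_j\frac\tau{|z_j|}+4\sum_{|z_j|\le\tau}\omega_j\frac{z_j^2}{\tau^2}+\frac{24}\tau .$$
Sum over $\tau\ge4$, treating each $j$ separately. All the series are geometric and $\sum_j\omega_j=1$, so the total is at most $4+16/3+12<22$.

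(b) Let $\hat z=z/\|z\|$. Then $2\langle\xi,z\rangle-\|z\|^2\le\langle\xi,\hat z\rangle^2=M+C$, where
$$M=\sum_j\xi_j^2\hat z_j^2,\qquad C=\sum_{j\ne l}\xi_j\xi_l\hat z_j\hat z_l .$$
Let $\delta=1-\sum_j\hat z_j^4=\sum_{j\ne l}\hat z_j^2\hat z_l^2$. If $\delta=0$, then $M+C\le1$ and we are done.

Otherwise put $N=\sum_{j\ne l}\xi_j^2\xi_l^2\hat z_j^2\hat z_l^2$. Then $N\ge M^2-(1-\delta)\ge2(M-1)+\delta$, and hence
$$M+C-1\le\frac N2+C-\frac\delta2\le\frac N2+\frac{C^2}{2\delta}.$$
The right side is nonnegative. Since $\mathbf EN=4p^2\delta$ and $\mathbf EC^2=8p^2\delta$, its expectation is at most $6p^2$. ∎

*Proof of Theorem 4.3.* Let
$$\rho=\min\Big\{\frac\gamma\kappa,\ 2\sqrt{\frac{K\gamma^3}\kappa}\Big\},\qquad c=32\rho .$$
Then $K/\rho\ge Q(K)/3$. It therefore suffices to rule out list sizes
$$q\le\frac K{2^{13}\rho}=\frac K{256c}.$$
Let $d$ be the least power of two with $d\ge2^{K-1}/\rho$. Then $d<2^K/\rho\le2^K(\kappa/\gamma)^{3/2}$, so $4Kd^4\le m$.

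**Sign vectors.** Index the coordinates by the field $\mathbb F_d$. Suppose $p\le1/2$ and $pd$ is a positive integer. Fix a map $\psi:\mathbb F_d\to\{-1,0,1\}$ that takes each of the values $\pm1$ exactly $pd$ times. The *$p$-family* is the multiset of the $d^4$ vectors $\xi=(\psi(P(j)))_{j\in\mathbb F_d}$, where $P$ ranges over the monic polynomials of degree four.

A uniform member of this family has the distribution required in Lemma 4.7. A quartic takes each value at most four times, so every member has at most $8pd$ nonzero coordinates.

**Clients.** We assign a loss to all $m$ clients. Choose a multiple $n$ of $d^4$ with $m/(8K)\le n\le m/(4K)$. Let $\mathcal P=\{2^\ell/d:0\le\ell<K\}$, whose elements are all at most $\rho$.

For each $p\in\mathcal P$, create $n$ probes labeled by $n/d^4$ copies of the $p$-family. A probe with label $\xi$ has loss $\frac\beta2\|w-(c/p)\xi\|^2$. The probes use at most $m/4$ clients.

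The background depends on which term defines $\rho$.

- *Case A: $\rho=\gamma/\kappa$.* Create $k$ background clients with loss $\frac\alpha2\|w\|^2$.
- *Case B: $\rho<\gamma/\kappa$.* Here $\rho^2=4K\gamma^3/\kappa$, which implies $\gamma<1/4$. Let $p_0\in[2\gamma,4\gamma)$ be a power of two. Then $p_0\le1/2$ and $p_0d$ is a positive integer. Create between $m/2$ and $3m/4$ background clients, labeled by whole copies of the $p_0$-family. A client with label $\xi$ has loss $\frac\alpha2\|w-\xi\|^2$.

Any remaining clients receive the loss $\frac\alpha2\|w\|^2$ and are never honest.

**Scenarios.** There is one scenario for each pair $(j,\sigma)\in\mathbb F_d\times\{\pm1\}$. Its honest set contains all probes with $\xi_j=\sigma$. There are $n\sum_{p\in\mathcal P}p\le2\rho n\le k$ of them. The set is filled up to size $k$ with background clients. In Case B we use only background clients with $\xi_j=\sigma$, of which there are at least $p_0m/2\ge k$.

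The Byzantine clients follow the protocol with their assigned losses. The output therefore has the same distribution in all $2d$ scenarios.

Fix a list $L$ with $|L|\le q$ and draw a uniform scenario. A client labeled from a $p$-family is honest with probability at most $8pd/(2d)=4p$. We compare $L$ with the model $\sigma e_j$ by bounding the expectation of
$$\sum_{i\in\mathcal H}\Big(\min_{z\in L}f_i(z)-f_i(\sigma e_j)\Big).\tag{9}$$
For a client with minimizer $o_i$, put $\phi_i(z)=2\langle o_i,z\rangle-\|z\|^2$. Its term in (9) equals $\phi_i(\sigma e_j)-\max_{z\in L}\phi_i(z)$, multiplied by $\beta/2$ for a probe and by $\alpha/2$ for a background client.

**Contribution of the probes.** At level $p$ there are $pn$ honest probes, each with $\phi_i(\sigma e_j)=2c/p-1\ge c/p$. These values sum to at least $Knc$ over all levels.

For a fixed $z$, Lemma 4.7(a) bounds the expected sum of $\phi_i(z)_+$ over the honest probes by
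$$\sum_{p\in\mathcal P}4pn\,\mathbf E_p\Big(\frac{2c}p\langle\xi,z\rangle-\|z\|^2\Big)_+=4nc^2\sum_{p\in\mathcal P}\mathbf E_p\big(2\langle\xi,z/c\rangle-p\|z/c\|^2\big)_+\le128nc^2 .$$
Since $\max_{z\in L}\phi_i(z)\le\sum_{z\in L}\phi_i(z)_+$, the expected contribution of the probes is at least
$$\frac\beta2\big(Knc-128qnc^2\big)\ge\frac{\beta Knc}4\ge\beta m\rho .$$

**Contribution of the background.** In Case A each term is at least $-\alpha/2$. The total is at least $-\alpha k/2=-\beta m\rho/2$.

In Case B, an honest background client has $\phi_i(\sigma e_j)=1$, so its term is at least $-\frac\alpha2\sum_{z\in L}(\phi_i(z)-1)_+$. By Lemma 4.7(b), the expected total is at least
$$-\frac\alpha2\cdot m\cdot4p_0\cdot q\cdot6p_0^2\ \ge\ -768\,\alpha m\gamma^3\cdot\frac K{2^{13}\rho}\ =\ -\frac3{128}\beta m\rho .$$

In both cases (9) has expectation at least $\beta m\rho/2$. Divide by $k$ and use $f(w^*)\le f(\sigma e_j)$. Averaged over the scenarios,
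$$F(L)-f(w^*)\ge\frac{\beta\rho}{2\gamma}.\tag{10}$$

**Heterogeneity.** In every scenario, $\Gamma\le f(0)$. The probes contribute to $f(0)$ at most
$$\frac1k\sum_{p\in\mathcal P}pn\cdot\frac\beta2\cdot\frac{c^2}{p^2}\cdot8pd\le\frac{1024\beta\rho^2d}\gamma .$$
The background contributes nothing in Case A, and at most $4\alpha p_0d\le16\alpha\gamma d\le4\beta\rho^2d/\gamma^2$ in Case B. Using $\gamma\le1/2$ and $\rho d<2^K$, we get
$$\Gamma\le\frac{516\cdot2^K\beta\rho}{\gamma^2},\qquad\text{so}\qquad\varepsilon\Gamma\le\frac{\beta\rho}{3\gamma}.$$

Now average (10) over the output of the protocol. For every $T$, some scenario has
$$\mathbf E[F(L_T)]\ge f(w^*)+\varepsilon\Gamma+\frac{\beta\rho}{6\gamma}.$$
One scenario does so for infinitely many $T$, contradicting Definition 2.1. ∎

It remains to combine the two bounds.

*Proof of Theorem 4.1.* The hypotheses give $\Lambda\ge2\log(\kappa/\gamma)\ge2$. The integer $K$ of Theorem 4.2 is at most $\Lambda+\log(\kappa/\gamma)+9\le6\Lambda$. Hence $q^*(\varepsilon)=O(Q(\Lambda))$.

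If $\Lambda<42$, then $\kappa/\gamma<2^{21}$, so $Q(\Lambda)=O(1)$ and the lower bound is trivial. Otherwise take $K=\lfloor\Lambda/42\rfloor\ge\Lambda/84$. Then
$$2^{6K}(\kappa/\gamma)^6\le k^{1/7}k^{6/7}\le m,\qquad\varepsilon\le\gamma\sqrt\varepsilon\le\gamma2^{-21K}\le\gamma2^{-K-11}.$$
Theorem 4.3 gives $q^*(\varepsilon)>2^{-15}Q(K)=\Omega(Q(\Lambda))$. ∎

## 5 Conclusion

For strongly convex and smooth losses, client-side selection can fully offset a Byzantine majority in expectation, with no similarity assumption on the honest clients. In the high-accuracy range of Theorem 4.1, the required list size is $\Theta(\kappa\Lambda/\gamma+\sqrt{\kappa\Lambda}/\gamma^{3/2})$. The list size of LiD-FL therefore does not carry over to this setting.

Three questions remain. We do not know whether a polynomial-time protocol attains this list size. For accuracies between $(\gamma/\kappa)^2$ and a constant, the optimal size is open in general. Finally, the upper bound relies on strong convexity to make midpoints profitable, and it does not cover non-convex losses.

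## Appendix A: Supplements to the Analysis

### A.1 Honest Clients Pass the Consistency Check

Inequality (1) is strong convexity at the midpoint.

For (2), let $X$ equal $w'+s(w-w')$ with probability $1/s$, and $w'$ otherwise. Then $\mathbf EX=w$ and $\mathbf E\|X-w\|^2=(s-1)\|w-w'\|^2$. Smoothness gives $\mathbf Ef_i(X)\le f_i(w)+\frac\beta2\mathbf E\|X-w\|^2$.

For (3), smoothness and $\min f_i=0$ give $\|\nabla f_i(w)\|^2\le2\beta f_i(w)$. By Young's inequality,
$$\langle\nabla f_i(w),w'-w\rangle\le\varepsilon f_i(w)+\frac\beta{2\varepsilon}\|w'-w\|^2 .$$
Insert this into the smoothness bound for $f_i(w')$ and use $\varepsilon\le1$.

### A.2 High-Probability Guarantees

For fixed $\kappa$ and $\gamma$, Theorem 4.2 makes the expected floor exponentially small in $q$. This is impossible with high probability. The proof extends the usual two-scenario argument for a single model (Karimireddy et al., 2022; Allouah et al., 2023) to $q$ scales.

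**Proposition A.1.** *Let $b$ be an integer with $1\le b<k$ and $qb\le m-k$. Suppose a protocol with list size $q$ satisfies, on every instance and for all large $T$,*
$$\Pr\big[F(L_T)\le f(w^*)+\varepsilon\Gamma+1\big]>\frac q{q+1}.$$
*Then $\varepsilon\ge\kappa b/(k-b)$.*

*Proof.* Work in dimension one and let $R$ be large. Give $k$ clients the loss $\frac\alpha2w^2$. For each $j=1,\dots,q$, give a group of $b$ clients the loss $\frac\beta2(w-R^j)^2$. Any remaining clients receive the loss $\frac\alpha2w^2$.

In scenario $0$, the first $k$ clients are honest. In scenario $j\ge1$, the honest set is group $j$ together with $k-b$ of the first $k$ clients. All clients follow the protocol, so the output distribution does not depend on the scenario. By a union bound, some list $L$ meets the guarantee in all $q+1$ scenarios.

Scenario $0$ has $\Gamma=0$, so $L$ contains a point with $|w|\le\sqrt{2/\alpha}$. For large $R$, one of the $q$ disjoint intervals $[R^{j-1/2},R^{j+1/2})$ therefore misses $L$. In that scenario, with $\delta=b/k$,
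$$F(L)\ge\frac{\delta\beta}2R^{2j}\big(1-R^{-1/2}\big)^2,\qquad f(w^*)=\Gamma=\frac{R^{2j}}2\cdot\frac{\delta\beta(1-\delta)\alpha}{\delta\beta+(1-\delta)\alpha}.$$
Divide the guarantee by $\Gamma$ and let $R\to\infty$. This gives $1+\varepsilon\ge1+\kappa\delta/(1-\delta)$. ∎
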